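# On the Optimism and Regret of Value Search for Maximizing $t$-Year Survival Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value search selects the treatment regime with the largest estimated $t$-year survival probability. The maximized estimate exceeds the best attainable probability (optimism), while the selected regime falls short of it (regret). We show that these two errors determine each other. For any class of single-stage or dynamic regimes of finite VC dimension, they are approximated by the height and the slope of one convex curve. No margin, smoothness or uniqueness condition is needed. The error of the approximation to the optimism is $O(n^{-1}\log^4 n)$, which is optimal up to the logarithm. Consequently, when the optimum is unique and the regret decays like $n^{-a}$ with $1/2<a<1$, the optimism is asymptotically $1/(2a-1)$ times the regret. For regular linear regimes with $p=o(n)$ coefficients, the factor is three. This yields a correction with no bandwidth that, for fixed $p$, lowers the bias from order $n^{-2/3}$ to nearly $n^{-1}$. The factor three is visible in published simulation results.

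## 1. Introduction

A search over treatment regimes produces a recommended regime and an estimate of the best survival probability that the class of regimes can deliver. Both come from the same data, and they err in opposite directions. For example, in the first two-stage simulation of Jiang, Lu, Song and Davidian (2014), the best 3-year survival probability is 0.567. With 15% censoring, the maximized Kaplan–Meier estimate averages 0.591, while the selected regime achieves 0.559. With 40% censoring, the figures are 0.600 and 0.556. The overshoots are thus 0.024 and 0.033, and the shortfalls are 0.008 and 0.011. In both cases the ratio is three.

The overshoot lowered the coverage of nominal 95% intervals to 88.5% and 84.1%. Jiang et al. largely removed it by kernel smoothing, with a bandwidth constant found by experiment. Their theory gives the smoothed and unsmoothed estimators the same limit, so it does not describe this bias. It leaves open how large the bias is, how it relates to the quality of the selected regime, and whether it can be removed without tuning.

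The two errors have mostly been studied separately. Value search was developed by Zhang et al. (2012). Regret bounds were given by Kitagawa and Tetenov (2018), Luedtke and Chambaz (2020) and Athey and Wager (2021). For linear rules, the maximizer has cube-root behavior (Kim and Pollard, 1990), which Mukherjee, Banerjee and Ritov (2019) extended to growing dimension. First-order inference for an optimal value was treated by Luedtke and van der Laan (2016) and Whitehouse et al. (2025).

For smooth parametric criteria, optimism and regret are both of order $1/n$ and asymptotically equal. This equality underlies the criterion of Akaike (1974); see Iyengar, Lam and Wang (2023) for an extension to smooth decision problems. It also underlies the slope heuristic of Birgé and Massart (2007), surveyed by Arlot (2019). For criteria built from indicators, Boucheron and Massart (2011) proved concentration of the empirical excess risk under margin conditions, but to our knowledge its ratio to the regret has not been determined. The closest result we know is an identity for one-dimensional Brownian motion with parabolic drift: the mean of its maximum is three times the mean square of its maximizer (Groeneboom, 2011; Janson, 2013).

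In this article, we prove that the optimism $B_n$ and the regret $R_n$ satisfy

$$
B_n\approx\frac{1}{\sqrt n}\Big\{\Psi(\infty)+\sum_{m\ge n}\frac{R_m}{2\sqrt m}\Big\}
$$

for every VC class, with an explicit finite-sample error. The constant $\Psi(\infty)$ vanishes exactly when the optimal regime is unique. The factor three is a special case.

The main step is a Gaussian approximation for the expected supremum of a normalized empirical process with drift, with error $n^{-1/2}$ up to logarithms. For general VC classes, Chernozhukov, Chetverikov and Kato (2014) approximate the supremum with error of order $n^{-1/6}$. For distribution functions of maxima, the order $n^{-1/4}$ is available (Chernozhukov et al., 2022), and $n^{-1/2}$ when the covariance matrix is well conditioned (Chernozhukov, Chetverikov and Koike, 2023). That condition fails for a class of regimes. A coupling of the whole process cannot give our rate, as the lower bound of Beck (1985) for Euclidean balls shows. We use a geometric fact instead: three indicator functions never form an obtuse triangle.

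Sections 2 and 3 define the estimators for one and for several decision points. Section 4 states the theorems, Section 5 compares them with published simulations, and Section 6 discusses their limits. Conditions and proofs are in the Appendix.

## 2. Value Search for a Single Decision Time Point

### 2.1 Notation and Assumption

A patient has covariates $X$, treatment $A$, survival time $T$ and censoring time $C$. We observe $n$ independent copies $O_i$ of $O=(X,A,\tilde T,\delta)$, where $\tilde T=\min(T,C)$ and $\delta=I(T\le C)$. Put $N(u)=I(\tilde T\le u,\delta=1)$ and $Y(u)=I(\tilde T\ge u)$. Sample averages are denoted by $P_n$ and expectations over one observation by $P$.

A regime $g$ maps covariates to a finite set of treatments. Let $S^*(u;g)$ and $\Lambda_g(u)$ be the survival function and cumulative hazard of the potential survival time under $g$. For a class $\mathcal G$ of regimes and a fixed time $t$, define

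$$
S^{\rm opt}=\sup_{g\in\mathcal G}S^*(t;g),\qquad \Delta_g=S^{\rm opt}-S^*(t;g).
$$

We assume that treatment is randomized with known probabilities $\pi(A\mid X)$ and that observed outcomes agree with the corresponding potential outcomes. We also assume that $C$ is independent of the covariates, the potential outcomes and the randomization. Write

$$
I_g=I\{A=g(X)\},\qquad \omega=1/\pi(A\mid X),\qquad w_g=\omega I_g .
$$

Then

$$
y_g(u):=E\{w_gY(u)\}=S^*(u;g)P(C\ge u),\qquad E\{w_g\,dN(u)\}=y_g(u)\,d\Lambda_g(u). \tag{1}
$$

### 2.2 Estimation Procedure

The inverse propensity score weighted Kaplan–Meier estimator of Jiang et al. (2014) is

$$
\hat S(t;g)=\prod_{u\le t}\Big\{1-\frac{P_n\,w_g\,dN(u)}{P_n\,w_gY(u)}\Big\}, \tag{2}
$$

with $0/0=0$. It takes finitely many values as $g$ varies. Let $\hat g_n$ be any measurable maximizer over $\mathcal G$, and let $\hat V_n=\hat S(t;\hat g_n)$. The **optimism** and the **regret** are

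$$
B_n=E\hat V_n-S^{\rm opt},\qquad R_n=S^{\rm opt}-E\,S^*(t;\hat g_n).
$$

The influence function of (2) is $f_g=I_g\Gamma_g$, where

$$
\Gamma_g=-\omega\,S^*(t;g)\int_0^t\frac{dN(u)-Y(u)\,d\Lambda_g(u)}{y_g(u)} .
$$

Let $G$ be the centered Gaussian process on $\mathcal G$ with covariance $P(f_gf_{g'})$, and define

$$
\Psi(x)=E\sup_{g\in\mathcal G}(G_g-x\Delta_g),\qquad \rho(x)=-\Psi'(x), \tag{3}
$$

using the right derivative. The function $\Psi$ is nonnegative, nonincreasing and convex on $[0,\infty)$, so $\rho$ is nonnegative and nonincreasing. We will show that $B_n\approx\Psi(\sqrt n)/\sqrt n$ and $R_n\approx\rho(\sqrt n)$.

### 2.3 Computational Aspects

For linear regimes, $\Psi$ turns out to be nearly proportional to $x^{-1/3}$. The bias can therefore be removed without computing $\Psi$. Take $n$ even, repeat the search on each half of the sample, and let $\bar V_{n/2}$ be the average of the two maxima. Define

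$$
\check V_n=\hat V_n-\frac{\bar V_{n/2}-\hat V_n}{2^{2/3}-1}. \tag{4}
$$

This is a generalized jackknife in the sense of Schucany, Gray and Owen (1971). It needs three searches, and no bandwidth or curvature estimate.

## 3. Value Search for Multiple Decision Time Points

Suppose that decisions are made at times $0=t_1<\dots<t_J<t$. A patient with $\tilde T>t_j$ has history $H_j$ and is randomized to $A_j$ with known probability $\pi_j(A_j\mid H_j)$. For a dynamic regime $g=(g_1,\dots,g_J)$, put

$$
I_g=\prod_{j:\,t_j<\tilde T}I\{A_j=g_j(H_j)\},\qquad 
\omega=\prod_{j:\,t_j<\tilde T}\frac1{\pi_j(A_j\mid H_j)},\qquad w_g=\omega I_g .
$$

Given $C$ and all potential outcomes, the probability of following $g$ until death or censoring is the reciprocal of the weight received by a patient who does so. Hence (1) still holds, and all definitions in Section 2 apply unchanged.

These weights differ slightly from the two-stage weights of Jiang et al. (2014). They retain patients censored between decisions and need no estimate of the censoring distribution.

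For binary treatments and linear rules with $p$ coefficients in total, the sets $\{I_g=1\}$ have VC dimension $O(p\log 2J)$. Trees of bounded depth and decision lists of bounded length also give VC classes.

## 4. Asymptotic Properties

Conditions (A1)–(A3) in the Appendix require bounded weights, nondegenerate outcomes and VC dimension at most $d$. They involve a single constant $M$. Throughout, $K$, $c>0$ and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M$. For $n\ge\max(d,3)$, put

$$
\varepsilon_n=\frac{d\log(en/d)}{n},\qquad 
\bar B_n=\frac{\Psi(\sqrt n/4)}{\sqrt n},\qquad
e_n=\min\Big\{\frac{d^2\log^4n}{n},\ \sqrt{\varepsilon_n\bar B_n}+\varepsilon_n\Big\}.
$$

The quantity $\bar B_n$ measures the size of the optimism and is always $O(\sqrt{d/n})$.

**Theorem 1.** *Under conditions (A1)–(A3), for every $n\ge\max(d,3)$,*

*(i.) $\ |B_n-\Psi(\sqrt n)/\sqrt n|\le Ke_n$;*

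*(ii.) for every $0<\lambda\le1/2$,*

$$
\rho\{(1+\lambda)\sqrt n\}-Ke_n/\lambda\ \le\ R_n\ \le\ \rho\{(1-\lambda)\sqrt n\}+Ke_n/\lambda .
$$

*Moreover, for every large $n$ there is an example with $d=1$ and $M=2$ in which the error in (i) is at least $c/n$.*

Let $D(g,g')=P(I_g\ne I_{g'})$. We call the optimum *unique* if the $D$-diameter of $\{g:\Delta_g\le u\}$ tends to zero as $u\downarrow0$.

**Theorem 2.** *Under conditions (A1)–(A3),*

*(i.) for every $n\ge\max(d,3)$,*

$$
\Big|B_n-\frac{\Psi(\infty)}{\sqrt n}-\frac1{2\sqrt n}\sum_{m\ge n}\frac{R_m}{\sqrt m}\Big|\lesssim\sqrt{e_n\bar B_n}+e_n .
$$

*If the distribution and the class are fixed and $n\to\infty$, then also:*

*(ii.) $\sqrt nB_n\to\Psi(\infty)$ and $\sqrt nR_n\to0$, and $\Psi(\infty)=0$ if and only if the optimum is unique;*

*(iii.) if the optimum is unique and $1/2<a<1$, then $R_n$ is regularly varying with index $-a$ if and only if $B_n$ is, and in that case*

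$$
\frac{B_n}{R_n}\to\frac1{2a-1};
$$

*(iv.) in that case, let $\hat V_n^{\rm boot}$ be the maximum of (2) after the patients' weights are multiplied by i.i.d. variables in $[0,M]$, independent of the data, with mean and variance one. Then*

$$
E(\hat V^{\rm boot}_n-\hat V_n)/B_n\to2^a-1 .
$$

The error in (i) is $o(\bar B_n)$ whenever $\bar B_n/\varepsilon_n\to\infty$, even if the class and the distribution change with $n$. Part (ii) is a first-order statement included for completeness; compare Luedtke and Chambaz (2020).

Condition (A4) describes regular linear regimes with $p$ free coefficients. It requires the value to fall off quadratically from a unique optimum $g_0$, and the variance of increments to grow linearly. Let $\sigma_0^2=Pf_{g_0}^2$.

**Theorem 3.** *Under conditions (A1)–(A4), let $n\to\infty$ with $M$ fixed and $p=o(n)$. The distribution may depend on $n$. Put*

$$
e_n'=\min\big\{p^2n^{-1}\log^4n,\ (p/n)^{5/6}\log^{1/2}(n/p)\big\}.
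$$

*Then*

*(i.) $B_n=\kappa n^{-2/3}+O(e_n')$, where $\kappa\asymp p^{2/3}$ is defined in (A.9);*

*(ii.) $B_n/R_n\to3$;*

*(iii.) $\sqrt n(\hat V_n-S^{\rm opt})/\sigma_0\to^dN(0,1)$ if and only if $p=o(n^{1/4})$;*

*(iv.) $E\check V_n-S^{\rm opt}=O(e_n')$, and $\sqrt n(\check V_n-S^{\rm opt})/\sigma_0\to^dN(0,1)$ if $p=o(n^{2/5}/\log^{3/5}n)$.*

For fixed $p$, the correction (4) thus leaves a bias of $O(n^{-1}\log^4n)$ and does not change the asymptotic variance. By Theorem 2(iv), a multiplier bootstrap would remove only the fraction $2^{2/3}-1\approx0.59$ of the bias.

The results on $B_n$ and $R_n$ use the Kaplan–Meier form only through Lemma 1 below. The conclusions of that lemma are immediate for any criterion $P_n(I_g\Gamma)$ with bounded $\Gamma$ and $\operatorname{Var}\{(I_g-I_{g'})\Gamma\}\gtrsim D(g,g')$, on taking $f_g=I_g\Gamma-P(I_g\Gamma)$.

Theorems 1(i)–(ii), 2(i)–(iii) and 3(i)–(ii) therefore also cover empirical welfare maximization with such scores. They likewise cover classification under 0–1 loss when both labels have conditional probability bounded away from zero. The slope heuristic takes $(B_n+R_n)/B_n$ to be 2. In the setting of Theorem 2(iii) the correct limit is $2a$, which is $4/3$ for regular linear rules.

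## 5. Comparison with Simulation Studies

Theorem 3(ii) predicts that $S^{\rm opt}$ is close to $\frac14E\hat V_n+\frac34ES^*(t;\hat g_n)$. The table below checks this against all results in Tables 1–3 of Jiang et al. (2014) for their unsmoothed, unaugmented estimator with a known or correctly specified propensity score. The last two columns are computed from their rounded figures. No new simulations were run.

| Design | Censoring | $S^{\rm opt}$ | $E\hat V_n$ | $ES^*(t;\hat g_n)$ | $B_n/R_n$ | Predicted $S^{\rm opt}$ |
|---|---|---|---|---|---|---|
| Two stages, scenario 1 | 15% | 0.567 | 0.591 | 0.559 | 3.0 | 0.567 |
| | 40% | 0.567 | 0.600 | 0.556 | 3.0 | 0.567 |
| Two stages, scenario 2 | 15% | 0.624 | 0.645 | 0.616 | 2.6 | 0.623 |
| | 40% | 0.624 | 0.650 | 0.614 | 2.6 | 0.623 |
| Two stages, scenario 3 | 15% | 0.702 | 0.728 | 0.693 | 2.9 | 0.702 |
| | 40% | 0.702 | 0.732 | 0.691 | 2.7 | 0.701 |
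| One stage, extreme value | 15% | 0.605 | 0.645 | 0.590 | 2.7 | 0.604 |
| | 40% | 0.605 | 0.650 | 0.587 | 2.5 | 0.603 |
| One stage, logistic | 15% | 0.672 | 0.716 | 0.652 | 2.2 | 0.668 |
| | 40% | 0.672 | 0.721 | 0.650 | 2.2 | 0.668 |

The uncorrected biases range from 0.021 to 0.049. The prediction is within 0.001 of the truth in the two-stage designs and within 0.004 in the single-stage designs. The comparison is only illustrative, since those simulations use estimated censoring weights or estimated propensity scores.

## 6. Discussion

We have shown that the optimism at sample size $n$ is a weighted sum of the regrets at larger sample sizes, plus a term due to ties. The familiar equality of optimism and regret corresponds to the endpoint $a=1$ of the formula $1/(2a-1)$. At every slower rate covered by Theorem 2(iii), the optimism is the larger error.

The results have several limits. They assume known randomization probabilities and independent censoring, and they do not cover the smoothed estimator. The powers of $d$ and $\log n$ in $e_n$ are not claimed to be optimal, nor is the range of $p$ in Theorem 3(iv). The regret is approximated less precisely than the optimism. Finally, the constant in (4) is matched to condition (A4). When the optimum is not unique, Theorem 2(ii) shows that (4) removes only about 70% of the bias.

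## Appendix A. Proof of Theorems

Write $\sigma^2(g,g')=P(f_g-f_{g'})^2$. The conditions are as follows.

**A1.** $\omega\le M$ and $T$ has no atoms. For all $g\in\mathcal G$, $y_g(t)\ge1/M$ and $S^*(t;g)\le1-1/M$.

**A2.** The sets $\{I_g=1\}$ form a countable or pointwise separable class of VC dimension at most $d$, where $d\ge1$.

**A3.** $P(I_g\ne I_{g'},\ \tilde T\ge t)\ge D(g,g')/M$ for all $g,g'\in\mathcal G$.

**A4.** $d\le Mp$. The class contains regimes $g_u$ indexed by the unit ball of $\mathbb R^p$, and every other member has $\Delta_g\ge1/M$. There are a symmetric matrix $H$ with $\|H\|\le M$ and a function $q$ with $q(\lambda u)=|\lambda|q(u)$ and $\|u\|/M\le q(u)\le M\|u\|$ such that, writing $u$ for $g_u$,

$$
\Delta_u\ge\|u\|^2/M,\qquad|\Delta_u-u^THu|\le M\|u\|^3,
$$

$$
|\sigma^2(u,v)-q(u-v)|\le M\|u-v\|(\|u\|+\|v\|).
$$

For one decision point, A3 holds if $P(\tilde T\ge t\mid X,A)\ge1/M$. For a fixed number of decision points, it suffices that two probabilities be bounded away from zero given any history: that of each treatment, and that of remaining at risk until the next decision or time $t$. To see this, condition on the first decision at which the patient follows one regime and not the other.

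To illustrate A4, take $g_u=I\{X_1+(\eta^{\rm opt}+u)^TZ\ge0\}$, where $Z$ contains an intercept and the other covariates. Suppose that the projections of $Z$ on unit vectors have bounded third moments and that $X_1$ has a bounded density given $Z$. Suppose that this density times the treatment contrast has two bounded derivatives in $x_1$. Suppose also that the density times $E(\Gamma_{g_0}^2\mid X)$ is a uniformly Lipschitz function $a(x_1,z)$ of $x_1$. Taylor expansion then gives both approximations in A4, with $q(u)=E\{a(-Z^T\eta^{\rm opt},Z)|u^TZ|\}$. The remaining requirements say that the optimum is well separated and nondegenerate.

We use the following published results.

* **(F1)** For every probability measure $Q$ and $0<\epsilon\le1$, the class $\{I_g\}$ has an $\epsilon$-net in $L_1(Q)$ of size at most $(K/\epsilon)^d$ (Haussler, 1995).

* **(F2)** Let a uniformly bounded class of functions have $L_2(Q)$ covering numbers at most $(K/\epsilon)^{Kd}$ for all $Q$.
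  * We have $E\sup|(P_n-P)f|^2\lesssim d/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
  * If also $\sup Pf^2\lesssim d/n$, then $E\sup|(P_n-P)f|\lesssim\varepsilon_n$ (Chernozhukov et al., 2014, Corollary 5.1).
  * If the functions are kernels with mean zero in each of two arguments, then $E\sup|n^{-2}\sum_{i\ne i'}f(O_i,O_{i'})|\lesssim d/n$ (Nolan and Pollard, 1987, Theorem 6).

* **(F3)** Of two Gaussian processes with the same mean function, the one whose increments all have larger variance has the larger expected supremum (Sudakov–Fernique). We also use Dudley's entropy bound, Sudakov's lower bound and Gaussian concentration (Adler and Taylor, 2007).

### A.1 Proof of Theorem 1

**Lemma 1.** *We have $Pf_g=0$, $|\Gamma_g|\lesssim1$, $|\Delta_g-\Delta_{g'}|\lesssim D(g,g')$, $\sigma^2(g,g')\asymp D(g,g')$, and, pointwise,*

$$
|f_{g'}-f_g-(I_{g'}-I_g)\Gamma_g|\lesssim D(g,g'). \tag{A.1}
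$$

*Moreover,*

$$
E\sup_g|\hat S(t;g)-S^*(t;g)-P_nf_g|\lesssim d/n. \tag{A.2}
$$

*Proof.* The first two claims follow from (1) and A1. Write $D=D(g,g')$. Both $\sup_u|y_g(u)-y_{g'}(u)|$ and the total variation of $E\{(w_g-w_{g'})dN\}$ are at most $MD$. Hence $\Lambda_g-\Lambda_{g'}$ has total variation $O(D)$ on $[0,t]$. It follows that $|\Delta_g-\Delta_{g'}|\lesssim D$ and $|\Gamma_g-\Gamma_{g'}|\lesssim D$. This gives (A.1), and hence $\sigma^2\lesssim D$.

On $\{\tilde T\ge t\}$ we have almost surely $\Gamma_g\ge S^*(t;g)\Lambda_g(t)\ge M^{-2}$. Thus $|f_g-f_{g'}|\ge M^{-2}$ on the event in A3, and $\sigma^2\gtrsim D$.

For (A.2), let $\bar Y_g=P_nw_gY$, $d\bar M_g=P_nw_g(dN-Y\,d\Lambda_g)$ and $\zeta=\sup_{g,u\le t}|\bar Y_g(u)-y_g(u)|$. By (F1) and (F2), $E\zeta^2\lesssim d/n$. The event $\zeta>1/(2M)$ therefore has probability $O(d/n)$. It can be ignored, because all terms in (A.2) are bounded.

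Outside this event, the weighted Nelson–Aalen estimator $\hat\Lambda_g$ is bounded on $[0,t]$ and has jumps of size $O(1/n)$. So $\hat S(t;g)=\exp\{-\hat\Lambda_g(t)\}+O(1/n)$. Expanding $1/\bar Y_g$ gives

$$
\hat\Lambda_g(t)-\Lambda_g(t)=\int_0^t\frac{d\bar M_g}{y_g}-\int_0^t\frac{\bar Y_g-y_g}{y_g^2}\,d\bar M_g+O(\zeta^2).
$$

The first term is $-P_nf_g/S^*(t;g)$. The second is a V-statistic whose kernel is bounded and has mean zero in each argument. Replacing $g$ by $g'$ changes the kernel at $(o,o')$ by at most a constant times

$$
|I_g-I_{g'}|(o)+|I_g-I_{g'}|(o')+D .
$$

Applying (F1) to the average of $P$ and the marginals of $Q$ gives the covering bound required in (F2). The same argument applies to $\{f_g\}$.

Hence the supremum of the first term has second moment $O(d/n)$. The supremum of the second term is bounded and has mean $O(d/n)$, including its diagonal. A Taylor expansion of the exponential proves (A.2). ∎

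By (F1), choose a $(d/n)$-net $\mathcal G_0$ for $D$ with $\log|\mathcal G_0|\lesssim n\varepsilon_n$. Index its members by $j,l,m$, and put

$$
L=\log|\mathcal G_0|+\log n\lesssim d\log n,\qquad \xi_i=(f_j(O_i))_{j\in\mathcal G_0}.
$$

Let $F(z)=\log\sum_je^{z_j}$, so that $\max_jz_j\le F(z)\le\max_jz_j+L$. The use of this function with term-by-term replacement follows Chatterjee (2005) and Chernozhukov et al. (2014). With weights $\mu_j\propto e^{z_j}$ summing to one,

$$
\nabla^2F(z)[y,y]=\tfrac12\langle(y_j-y_l)^2\rangle,\qquad\text{where }\ \langle a_{jl}\rangle=\sum_{j,l}\mu_j\mu_la_{jl}.
$$

Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables, independent of the data. The next lemma is the key estimate. It shows that distant regimes are rarely close to being tied for the maximum.

**Lemma 2.** *Let $1\le k\le n$, let $z$ be any fixed vector, and compute $\mu$ at $z+\sum_{i\le k}\gamma_i\xi_i$. Then*

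$$
E\big\langle\sqrt{kD_{jl}}\big\rangle\lesssim L\log n+L^{3/2}.
$$

*Proof.* Let $v_j=(f_j(O_i))_{i\le k}\in\mathbb R^k$ and $s_{jl}=\|v_j-v_l\|\lesssim\sqrt k$. By Bernstein's inequality and Lemma 1, with probability at least $1-1/n$ all pairs satisfy

$$
\sum_{i\le k}|I_j-I_l|(O_i)\lesssim kD_{jl}+L,\qquad kD_{jl}\lesssim s_{jl}^2+L. \tag{A.3}
$$

The complementary event contributes at most $\sqrt k/n$ to the expectation. Fix data satisfying (A.3). It suffices to bound $E_\gamma\langle s_{jl}\rangle$.

*Step 1: angles.* For indicators, $(I_l-I_j)(I_m-I_j)\ge0$. Together with (A.1), this gives

$$
(f_l-f_j)(f_m-f_j)\ge-K\big(|I_l-I_j|D_{jm}+|I_m-I_j|D_{jl}+D_{jl}D_{jm}\big).
$$

By the first part of (A.3), the sum over $i\le k$ is at least $-K(kD_{jl}D_{jm}+L)$. The second part, with $D\le1$ and $s_{jl}^2\lesssim k$, then gives

$$
(v_l-v_j)^T(v_m-v_j)\ge-K\big(s_{jl}^2s_{jm}^2/k+L\big). \tag{A.4}
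$$

The left side also equals $s_{jl}^2-(v_j-v_l)^T(v_m-v_l)$. Applying (A.4) to this last inner product shows that

$$
|(v_l-v_j)^T(v_m-v_j)|\lesssim s_{jl}^2+L\qquad\text{for every }m. \tag{A.5}
$$

*Step 2: a nearly monotone map with small values.* For $h>0$ and $v\in\mathbb R^k$, let $\nu_v$ be the distribution on $\mathcal G_0$ with $\nu_v(m)\propto\exp\{-\|v-v_m\|^2/(2h^2)\}$. Let $\mathcal T(v)=\sum_m\nu_v(m)v_m$, which is the mean shift map of Fukunaga and Hostetler (1975). Put $b_j=v_j-\mathcal T(v_j)$.

The normalizing constant of $\nu_{v_j}$ is at least one, and its entropy is at most $L$. Therefore

$$
\sum_m\nu_{v_j}(m)s_{jm}^2\le2h^2L,\qquad\|b_j\|\le h\sqrt{2L}.
$$

For any pair $j,l$,

$$
(v_j-v_l)^T(b_j-b_l)=(v_l-v_j)^T\{\mathcal T(v_j)-v_j\}+(v_j-v_l)^T\{\mathcal T(v_l)-v_l\}.
$$

Averaging (A.4) over $m$ shows that this is at least $-K(s_{jl}^2h^2L/k+L)$.

For close pairs there is a better bound. The Jacobian of $\mathcal T$ at $v$ is $h^{-2}$ times the covariance matrix of $v_m$ under $\nu_v$. Integrating along the segment from $v_l$ to $v_j$ and using (A.5), we get

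$$
(v_j-v_l)^T\{\mathcal T(v_j)-\mathcal T(v_l)\}\lesssim h^{-2}(s_{jl}^2+L)^2 .
$$

The left side is thus at most $s_{jl}^2/2$ when $\sqrt L\le s_{jl}\le ch$, for a small enough $c$. Combining the two bounds, every pair satisfies

$$
(v_j-v_l)^T(b_j-b_l)\ge\tfrac12s_{jl}^2\,I(\sqrt L\le s_{jl}\le ch)-K\big(s_{jl}^2h^2L/k+L\big). \tag{A.6}
$$

*Step 3: integration by parts.* Write $\gamma=(\gamma_1,\dots,\gamma_k)^T$, so that $\mu_j\propto\exp(z_j+\gamma^Tv_j)$. For any fixed vectors $a_j\in\mathbb R^k$, Gaussian integration by parts gives

$$
\tfrac12E_\gamma\big\langle(v_j-v_l)^T(a_j-a_l)\big\rangle=E_\gamma\sum_j\mu_j\gamma^Ta_j\le E_\gamma\max_j\gamma^Ta_j\le\sqrt{2L}\max_j\|a_j\|.
$$

Taking $a_j=v_j$ gives $E_\gamma\langle s_{jl}^2\rangle\lesssim\sqrt{kL}$. Taking $a_j=b_j$ and using (A.6) then gives

$$
E_\gamma\big\langle s_{jl}^2\,I(\sqrt L\le s_{jl}\le ch)\big\rangle\lesssim hL+h^2L^{3/2}/\sqrt k+L .
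$$

For $r\ge\sqrt L$, set $h=2r/c$ and divide by $r$ to obtain

$$
E_\gamma\big\langle s_{jl}\,I(r\le s_{jl}<2r)\big\rangle\lesssim L+rL^{3/2}/\sqrt k .
$$

Sum over the $O(\log n)$ values $r=2^i\sqrt L\lesssim\sqrt k$, $i\ge0$. Pairs with $s_{jl}<\sqrt L$ add at most $\sqrt L$. This proves the lemma. ∎

**Lemma 3.** *For every fixed vector $a$,*

$$
\Big|E\max_j\Big(a_j+\sum_{i\le n}\xi_{ij}\Big)-E\max_j(a_j+\sqrt nG_j)\Big|\lesssim d^2\log^4n .
$$

*Proof.* At a cost $O(L)$, replace both maxima by $F$. Put $\Xi=L^{3/2}\log n+L^2\lesssim d^2\log^3n$. Fix $k$ and $z$, and define

$$
\chi(u)=EF\Big(z+\sum_{i<k}\gamma_i\xi_i+u\xi_k\Big),\qquad Q_k(z)=\tfrac12E\langle\sigma_{jl}^2\rangle,
$$

with $\mu$ as in Lemma 2.

Let $w$ be a function on $\mathbb R$ bounded by a constant. The pairs $(\gamma_i,O_i)$, $i\le k$, are exchangeable, so

$$
E\{w(\gamma_k)\chi''(\gamma_k)\}=\frac1{2k}E\Big\langle\sum_{i\le k}w(\gamma_i)(f_j-f_l)^2(O_i)\Big\rangle .
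$$

For a fixed pair, the inner sum has mean $k\sigma_{jl}^2Ew(\gamma_1)$. By Bernstein's inequality, with probability at least $1-1/n$ it differs from this mean by $O(\sqrt{kD_{jl}L}+L)$ for all pairs simultaneously. The difference is always $O(k)$. Lemma 2 therefore gives, uniformly in $z$,

$$
E\{w(\gamma_k)\chi''(\gamma_k)\}=Q_k(z)\,Ew(\gamma_1)+O(\Xi/k).
$$

Since $\xi_k$ is centered, $\chi'(0)=0$. Let $\varphi$ be the standard normal density. By Taylor's formula with integral remainder, $\chi(1)-\chi(0)$ and $E\chi(\gamma_k)-\chi(0)$ equal $E\{w(\gamma_k)\chi''(\gamma_k)\}$ with, respectively,

$$
w(u)=\frac{(1-u)I(0\le u\le1)}{\varphi(u)},\qquad w(u)=\frac{E(\gamma_1-|u|)_+}{\varphi(u)} .
$$

Both functions are bounded and have Gaussian mean $1/2$. Hence

$$
\chi(1)-\chi(0)=\tfrac12Q_k(z)+O(\Xi/k),\qquad E\chi(\gamma_k)-\chi(0)=\tfrac12Q_k(z)+O(\Xi/k). \tag{A.7}
$$

Apply (A.7) conditionally with $z=a+\sum_{i>k}\xi_i$. Replacing $\xi_k$ by $\gamma_k\xi_k$ for $k=1,\dots,n$ in turn gives

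$$
EF\Big(a+\sum_{i\le n}\xi_i\Big)=EF\Big(a+\sum_{i\le n}\gamma_i\xi_i\Big)+O(\Xi\log n).
$$

It remains to compare the right side with $G$. Take $G$ independent of everything else, and put

$$
U(k,\tau)=EF\Big(a+\sum_{i\le k}\gamma_i\xi_i+\sqrt\tau\,G\Big).
$$

The heat equation gives $\partial_\tau U(k,\tau)=\frac12EQ_k(a+\sqrt\tau G)$. The second relation in (A.7) thus becomes

$$
U(k,\tau)-\partial_\tau U(k,\tau)=U(k-1,\tau)+O(\Xi/k).
$$

Replace $\tau$ by $\tau+x$ and integrate against $e^{-x}dx$ on $(0,\infty)$. The left side integrates to $U(k,\tau)$, so

$$
U(k,\tau)=\int_0^\infty U(k-1,\tau+x)e^{-x}dx+O(\Xi/k).
$$

Iterating, $U(n,0)=EU(0,\tau_n)+O(\Xi\log n)$, where $\tau_n$ is a sum of $n$ independent standard exponential variables. Finally,

$$
|EU(0,\tau_n)-U(0,n)|\le E|\sqrt{\tau_n}-\sqrt n|\;E\max_j|G_j|\lesssim\sqrt L .
$$

Since $U(0,n)=EF(a+\sqrt nG)$, the lemma follows. ∎

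The next comparison has better dependence on $d$.

**Lemma 4.** *For every fixed vector $a$ and $0<\theta\le1/2$,*

$$
\begin{aligned}
E\max_j\{a_j+(1-\theta)\sqrt nG_j\}-\frac{Kn\varepsilon_n}{\theta}
&\le E\max_j\Big(a_j+\sum_{i\le n}\xi_{ij}\Big)\\
&\le E\max_j\{a_j+(1+\theta)\sqrt nG_j\}+\frac{Kn\varepsilon_n}{\theta}.
\end{aligned}
$$

*Proof.* For $0<\beta\le1$, let $F_\beta(z)=F(\beta z)/\beta$. Fix $z$ and let $\mu_j\propto e^{\beta z_j}$. Let $y$ be either $\xi_1$ or $(1\pm\theta)G$, and put $\tilde y_j=y_j-\sum_l\mu_ly_l$. Then

$$
EF_\beta(z+y)-F_\beta(z)=\beta^{-1}E\log(1+\Upsilon),\qquad \Upsilon=\sum_j\mu_j(e^{\beta\tilde y_j}-1-\beta\tilde y_j)\ge0 .
$$

Each $\tilde y_j$ is bounded, or Gaussian with bounded variance. Writing $v(y)=\sum_j\mu_jE\tilde y_j^2$, we get $E\Upsilon=\{1+O(\beta)\}\beta^2v(y)/2$. Jensen's inequality gives $E\Upsilon^2\lesssim\beta^4v(y)$. Since $\Upsilon-\Upsilon^2/2\le\log(1+\Upsilon)\le\Upsilon$,

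$$
EF_\beta(z+y)-F_\beta(z)=\{1+O(\beta)\}\,\beta\,v(y)/2 .
$$

Now $v\{(1\pm\theta)G\}=(1\pm\theta)^2v(\xi_1)$. Take $\beta=c\theta$ with $c$ small. Then, for every $z$, $EF_\beta(z+\xi_1)$ lies between $EF_\beta\{z+(1-\theta)G\}$ and $EF_\beta\{z+(1+\theta)G\}$. Replace the $n$ summands one at a time by independent Gaussian vectors, and use $0\le F_\beta-\max\le\beta^{-1}\log|\mathcal G_0|$. ∎

We now prove the theorem. Define

$$
\Psi_n(x)=E\sup_g(\sqrt nP_nf_g-x\Delta_g),\qquad \sqrt n/2\le x\le2\sqrt n .
$$

By Lemma 1 and (F2), applied to the differences $f_g-f_{g'}$ with $D(g,g')\le d/n$, restricting the supremum to $\mathcal G_0$ changes $\Psi_n(x)$ by $O(\sqrt n\varepsilon_n)$. By Dudley's bound, the same holds for $\psi(s)=E\sup_g(sG_g-x\Delta_g)$ when $0\le s\le2$.

Lemma 3 with $a_j=-\sqrt n\,x\Delta_j$ now gives $|\Psi_n(x)-\Psi(x)|\lesssim d^2\log^4n/\sqrt n$.

For the second bound, note that $\psi$ is convex and nonnegative with $\psi(0)=0$. Hence

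$$
|\psi(1\pm\theta)-\psi(1)|\le\theta\psi(2)=2\theta\Psi(x/2)\le2\theta\sqrt n\bar B_n .
$$

Lemma 4 then gives $|\Psi_n(x)-\Psi(x)|\lesssim\sqrt n(\theta\bar B_n+\varepsilon_n/\theta)$. Optimizing over $\theta$ and combining the two bounds,

$$
|\Psi_n(x)-\Psi(x)|\lesssim\sqrt n\,e_n . \tag{A.8}
$$

By (A.2), $B_n=\Psi_n(\sqrt n)/\sqrt n+O(d/n)$. This proves (i).

Next, evaluate the supremum defining $\Psi_n(x)$ at $\hat g_n$. By (A.2),

$$
\Psi_n(x)\ge\sqrt nB_n-(x-\sqrt n)R_n-Kd/\sqrt n .
$$

With (i) and (A.8), this yields $\Psi(x)\ge\Psi(\sqrt n)-(x-\sqrt n)R_n-K\sqrt ne_n$. Take $x=(1\pm\lambda)\sqrt n$ and bound the difference quotients of $\Psi$ by convexity. This proves (ii).

For the last assertion, consider one decision, two equally likely treatments, no censoring, and $P(T>t\mid X,A)=1/2$. Let $\mathcal G$ consist of two regimes that differ on a covariate set of probability $\theta/n$. Both are optimal, so Lemma 1 gives $\Psi(\sqrt n)/\sqrt n\ge c\sqrt\theta/n$.

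Each estimate is the proportion of survivors among the patients following that regime, and has bias at most $2^{-n}$. When both regimes have at least $n/4$ followers, the estimates differ by at most $K/n$ times the number of patients in the covariate set. Hence $B_n\le K\theta/n+Ke^{-cn}$. A small fixed $\theta$ gives the claim. ∎

### A.2 Proof of Theorem 2

(i) Apply Theorem 1(ii) at each $m\ge n$, multiply by $1/(2\sqrt m)$, and sum. Because $\Psi$ is nonincreasing, both expressions in the definition of $e_m$ give $\sqrt m\,e_m\lesssim\sqrt n\,e_n(n/m)^{1/5}$. The error terms therefore sum to $O(\sqrt ne_n/\lambda)$.

Convexity gives $\rho(x)\le4\bar B_n$ for $x\ge\sqrt n/2$. For $\theta=1\pm\lambda$, comparison of a monotone sum with its integral gives

$$
\begin{aligned}
\sum_{m\ge n}\frac{\rho(\theta\sqrt m)}{2\sqrt m}
&=\frac{\Psi(\theta\sqrt n)-\Psi(\infty)}{\theta}+O\Big(\frac{\bar B_n}{\sqrt n}\Big)\\
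&=\Psi(\sqrt n)-\Psi(\infty)+O(\lambda\sqrt n\bar B_n+\sqrt ne_n).
\end{aligned}
$$

Here we used $\bar B_n\le\Psi(0)/\sqrt n\lesssim\sqrt{d/n}$, which follows from Dudley's bound. Divide by $\sqrt n$ and use Theorem 1(i). The total error is $O(\lambda\bar B_n+e_n/\lambda)$, and optimizing over $\lambda\le1/2$ proves (i).

(ii) For a fixed class, $e_n=O(d^2n^{-1}\log^4n)$. Also $x\rho(x)\le2\{\Psi(x/2)-\Psi(x)\}\to0$. The two limits now follow from Theorem 1.

For $u>0$ and any $g'$ with $\Delta_{g'}\le u$,

$$
\Psi(x)\le E\sup_{\Delta_g\le u}(G_g-G_{g'})+E\Big\{\sup_g(G_g-G_{g'})-xu\Big\}_+ .
$$

If the optimum is unique, let $x\to\infty$ and then $u\to0$. Dudley's bound gives $\Psi(\infty)=0$.

Otherwise, there is $D_0>0$ such that for every $u>0$ two regimes with $\Delta\le u$ are at distance at least $D_0$. Restricting the supremum to them gives $\Psi(x)\ge c\sqrt{D_0}-xu$. Letting $u\to0$ shows that $\Psi(\infty)>0$.

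(iii) Here $\Psi(x)=\int_x^\infty\rho$ with $\rho$ monotone. We use Karamata's theorem and the monotone density theorem (Bingham, Goldie and Teugels, 1987, Sections 1.5–1.7). They state that $\Psi$ is regularly varying with index $1-2a<0$ if and only if $\rho$ is regularly varying with index $-2a$, and that then $x\rho(x)/\Psi(x)\to2a-1$.

Suppose that $B_n$ has index $-a$. Since $a<1$, we have $e_n=o(B_n)$, so $\Psi(\sqrt n)\sim\sqrt nB_n$. By monotonicity, $\Psi$ has index $1-2a$. Theorem 1(ii), with $n\to\infty$ and then $\lambda\to0$, gives $R_n\sim\rho(\sqrt n)\sim(2a-1)B_n$.

Conversely, suppose that $R_n$ has index $-a$, so that $e_n=o(R_n)$. By Theorem 1(ii) and monotonicity, all limit points of $\rho(x)/R_{\lfloor x^2\rfloor}$ lie between $(1-\lambda)^{2a}$ and $(1+\lambda)^{2a}$, for every $\lambda$. Thus $\rho(x)\sim R_{\lfloor x^2\rfloor}$. Theorem 1(i) then gives $B_n\sim R_n/(2a-1)$.

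(iv) Absorb the multipliers into $\omega$. The identities (1) are unchanged, and $f_g$ is multiplied by an independent bounded variable with second moment two. Lemma 1 therefore holds with $\sigma^2$ doubled, and Theorem 1 applies with $\sqrt2\,G$ in place of $G$. Hence

$$
E\hat V_n^{\rm boot}-S^{\rm opt}=\frac{\Psi(\sqrt{n/2})}{\sqrt{n/2}}+O\Big(\frac{d^2\log^4n}{n}\Big)\sim2^aB_n .
$$

Subtracting $B_n$ proves (iv). ∎

### A.3 Proof of Theorem 3

By A4, $\lambda^{-1}\sigma^2(\lambda u,\lambda v)\to q(u-v)$ as $\lambda\downarrow0$. So there is a centered Gaussian process $W$ on $\mathbb R^p$ with $W(0)=0$ and $E\{W(u)-W(v)\}^2=q(u-v)$. Define

$$
\kappa=E\sup_u\{W(u)-u^THu\}. \tag{A.9}
$$

Since $W(\lambda\,\cdot)$ has the law of $\sqrt\lambda\,W$, for all $s,x>0$ we have

$$
E\sup_u\{sW(u)-x\,u^THu\}=\kappa\,s^{4/3}x^{-1/3}. \tag{A.10}
$$

*Localization.* Let $\sqrt n/4\le x\le4\sqrt n$ and $\vartheta=(p/x^2)^{1/3}$, so that $\vartheta\to0$. On a ball of radius $r$, the processes $W$ and $G_u-G_0$ have variance $O(r)$. By Dudley's bound, their expected suprema are $O(\sqrt{pr})$.

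On the shell $r/2<\|u\|\le r$, both $x\Delta_u$ and $xu^THu$ are at least $cxr^2=c\sqrt{pr}\,(r/\vartheta)^{3/2}$. Suppose that $r/\vartheta$ exceeds a large constant. Gaussian concentration then bounds the expected positive part of the supremum of either drifted process on the shell by

$$
K\sqrt r\exp\{-cp(r/\vartheta)^3\}.
$$

The regimes not of the form $g_u$ obey the same bound with $r=1$.

Sum over dyadic shells, and note that both drifted processes vanish at $u=0$. For $A$ above a large constant and $A\vartheta\le1$, restricting either supremum to $\|u\|\le A\vartheta$ thus costs at most $K\sqrt\vartheta\,e^{-cA^3}$ in expectation. This remains true if the process and the drift are multiplied by factors in $[1/2,2]$.

Taking $A$ constant shows that $\kappa x^{-1/3}\lesssim\sqrt{p\vartheta}$. Sudakov's bound on a ball of radius $c\vartheta$, with $c$ small, gives the reverse inequality. Hence $\kappa\asymp p^{2/3}$.

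*Comparison.* Now take $A=\log(1/\vartheta)$. On $\|u\|\le A\vartheta$, the ratios $\Delta_u/u^THu$ and $\sigma^2(u,v)/q(u-v)$ are $1+O(A\vartheta)$. The Sudakov–Fernique inequality, the localization bound and (A.10) give

$$
\Psi(x)=\kappa x^{-1/3}\big[1+O\{\vartheta\log(1/\vartheta)\}\big]. \tag{A.11}
$$

In particular, $\bar B_n\asymp(p/n)^{2/3}$ and $e_n\lesssim e_n'=o\{(p/n)^{2/3}\}$. The remainder in (A.11) contributes $O\{(p/n)\log(n/p)\}=O(e_n')$ to $\Psi(\sqrt n)/\sqrt n$. Part (i) now follows from Theorem 1(i).

By (A.11), the convex functions $\theta\mapsto n^{1/6}\Psi(\theta\sqrt n)/\kappa$ converge to $\theta^{-1/3}$ on $(1/4,4)$. Their derivatives therefore converge too, so $n^{2/3}\rho(\theta\sqrt n)/\kappa\to\theta^{-4/3}/3$. Theorem 1(ii), with $n\to\infty$ and then $\lambda\to0$, gives $R_n\sim\kappa n^{-2/3}/3$. This proves (ii).

*Fluctuations.* Let $\bar f_g=f_g-f_{g_0}$ and $Z_n=\sup_g(P_n\bar f_g-\Delta_g)$. By (A.2),

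$$
\hat V_n=S^{\rm opt}+P_nf_{g_0}+Z_n+O_p(p/n),\qquad EZ_n=B_n+O(p/n).
$$

To bound the variance of $Z_n$, it suffices by separability to treat finite subclasses containing $g_0$. Let $\tilde g$ attain the maximum over such a subclass. The Efron–Stein inequality and (F2) give

$$
n\operatorname{Var}(Z_n)\le E\big(P_n\bar f_{\tilde g}^2+P\bar f_{\tilde g}^2\big)\le2E\,\sigma^2(\tilde g,g_0)+O(\sqrt{p/n}).
$$

By A4, $\sigma^2(g,g_0)\lesssim\sqrt{\Delta_g}$. Also $E\Delta_{\tilde g}\le E\sup_g|P_n\bar f_g|\lesssim\sqrt{p/n}$. Hence $n\operatorname{Var}(Z_n)\to0$, and

$$
\hat V_n-S^{\rm opt}=P_nf_{g_0}+B_n+O_p(p/n)+o_p(n^{-1/2}). \tag{A.12}
$$

The variable $f_{g_0}$ is bounded. It is at least $M^{-2}$ on $\{I_{g_0}=1,\tilde T\ge t\}$, an event of probability at least $M^{-2}$ by A1. Thus $\sigma_0\asymp1$ and $\sqrt nP_nf_{g_0}/\sigma_0\to^dN(0,1)$.

Since $p/n=o(B_n)$, (A.12) shows that $\sqrt n(\hat V_n-S^{\rm opt})/\sigma_0$ has this limit exactly when $\sqrt nB_n\asymp p^{2/3}n^{-1/6}\to0$. This proves (iii).

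Finally, apply (i) and (A.12) to the full sample and to each half. The terms in $\kappa$ cancel in (4), so the bias of $\check V_n$ is $O(e_n')$. The two half-sample means of $f_{g_0}$ average to $P_nf_{g_0}$, so

$$
\check V_n-S^{\rm opt}=P_nf_{g_0}+O_p(e_n')+o_p(n^{-1/2}).
$$

If $p=o(n^{2/5}/\log^{3/5}n)$, then $\sqrt n\,e_n'\to0$. This proves (iv). ∎
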